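# THE VALUE OF UNBALANCED EXPLORATION IN ASYNCHRONOUS Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a change of stationary exploration policy can improve the asymptotic signal-to-noise ratio of asynchronous Q-learning. The setting is that of Shi, Dong, and Peng (2025), with unique optimal actions and a common step size of order $t^{-\rho}$, $1/2<\rho<1$. Let $H$ be the effective horizon, and let $\nu$ bound the ratios of temporal difference variances. Visit frequencies with max-to-min ratio $1+\delta$ improve on uniform frequencies by a factor of at most
$$\Big(1+6\sqrt{\nu\min\{H,\ \delta H,\ \delta^2H^{3/2}\}}\Big)^2 .$$
We extend this bound to nonuniform reference policies. For all $H\ge16$, $\nu$ and $\delta$, we construct examples that attain it up to the value of the constant 6. Hence the smallest weight at which the imbalance regularizer of Shi et al. always selects uniform frequencies, when they are feasible, has order $\sqrt\nu H^{3/4}$. For deterministic transitions and large $\nu$, we also justify scaling that weight inversely with the problem size.

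## 1 INTRODUCTION

In reinforcement learning, the exploration policy decides how a limited sampling budget is divided among state-action pairs. Ranking and Selection suggests choosing this allocation to maximize a signal-to-noise ratio, which serves as a proxy for the probability of correct selection (PCS, Glynn and Juneja 2004). Zhu et al. (2023) develop this approach for model-based estimates of Q-values, and Hu et al. (2026) give a large deviations treatment of the same estimates.

Shi et al. (2025) bring the approach to asynchronous Q-learning. They minimize the logarithm of an inverse signal-to-noise ratio plus $\xi$ times the logarithm of the *imbalance*, which is the largest visit frequency divided by the smallest. On empirical grounds, they recommend $\xi=1$ for small problems and a weight inversely proportional to the problem size for large ones. Their work leaves open how much a given imbalance can buy, and therefore how much the optimization can gain.

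For model-based estimates the answer is simple. The variances are nonnegative combinations of reciprocal frequencies (Zhu et al. 2023, Theorem 1). Imbalance $1+\delta$ therefore gains at most a factor $1+\delta$ over uniform sampling, and $\xi=1$ already makes uniform sampling optimal whenever it is feasible.

In this paper, we answer the question for Q-learning, with stationary policies and step-size exponent $1/2<\rho<1$. Let $H=1/(1-\gamma)\ge16$, where $\gamma$ is the discount factor. Consider problems with unique optimal actions, equal temporal difference (TD) variances and feasible uniform sampling. The largest possible gain over uniform sampling is as follows.

| Excess imbalance $\delta$ | $\delta\le H^{-3/4}$ | $H^{-3/4}\le\delta\le H^{-1/2}$ | $H^{-1/2}\le\delta\le1$ | $\delta\ge1$ |
|---|---|---|---|---|
| Largest gain | $1+\Theta(\delta H^{3/4})$ | $\Theta(\delta^2H^{3/2})$ | $\Theta(\delta H)$ | $\Theta(H)$ |

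No stationary policy gains more than order $H$, and on some problems imbalance two gains that much. The effect is also visible in the actual PCS. In an example whose smallest action gap is on the scale of the central limit theorem (CLT), a relative change of $O(H^{-3/4})$ in the frequencies raises the probability of selecting all optimal actions from nearly $1/2$ to nearly $1$. Our general theorem also covers unequal variances and nonuniform reference policies.

Earlier analyses address different questions. Devraj and Meyn (2017) study how the asymptotic covariance depends on scalar and matrix gains. Finite-time bounds describe the policy through coverage, mixing or hitting parameters (Li et al. 2024; Peng 2026). Rubtsov et al. (2026) and Liu (2026) quantify the Gaussian approximation under a fixed policy. To our knowledge, a sharp comparison between two allocations on the same problem has not been given.

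Our main tool is a horizon-free bound on how quickly the limiting error process can move. Its proof is motivated by the representation of covariances through collisions of two random walks, familiar from harness processes (Hammersley 1967). The matching example uses the classical approximation of a delay by exponential stages (see Aldous and Shepp 1987).

Section 2 gives the setting and the bound on the error process. Section 3 compares exploration policies and draws the consequences for the regularizer. Section 4 constructs the examples, and Section 5 concludes.

## 2 ASYNCHRONOUS Q-LEARNING

Consider a finite Markov decision process (MDP) with at least two actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Write $H=1/(1-\gamma)$, and let $u,v$ range over the $D$ state-action pairs. Rewards are bounded and are independent of the next state given the current pair. Along one trajectory of a stationary policy, Q-learning updates the current entry by
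$$Q_t(s_t,a_t)=(1-\alpha_t)Q_{t-1}(s_t,a_t)+\alpha_t\Big(r_t+\gamma\max_aQ_{t-1}(s_{t+1},a)\Big).$$
Throughout, $\alpha_t=k^\rho/(t+k)^\rho$ with $k>0$ and $1/2<\rho<1$.

Let $Q^*$ and $V^*$ be the optimal value functions. The TD variance of a pair is
$$w_u=\operatorname{Var}(r(u))+\gamma^2\operatorname{Var}_{s'\sim P_u}(V^*(s')),$$
and $\bar w=\max_uw_u$. The following assumptions are in force throughout.

**Assumption 1** The chain induced by uniformly random actions is irreducible and aperiodic.

**Assumption 2** Each state $s$ has a unique optimal action $a^*(s)$.

**Assumption 3** For a given $\nu\ge1$, every suboptimal pair $u$ has $w_u\ge\bar w/\nu>0$.

An *allocation* is a positive vector $\lambda$ indexed by pairs. It is *feasible* if
$$\sum_a\lambda(s,a)=\sum_u\lambda_uP_u(s)\qquad\text{for every }s. \tag{1}$$
A feasible allocation is proportional to the stationary distribution of the policy $\pi(a|s)\propto\lambda(s,a)$. For any positive vector, write $\kappa(\lambda)=\max_u\lambda_u/\min_u\lambda_u$. Let $\bar\lambda$ denote the uniform allocation.

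Define $K_{u,(s,a)}=P_u(s)\mathbf 1\{a=a^*(s)\}$, $\Lambda=\operatorname{diag}(\lambda)$, $W=\operatorname{diag}(w)$ and $A=\Lambda(\gamma K-I)$. Theorem 1(i) of Shi et al. (2025), which builds on Borkar et al. (2024), states that under this policy $(Q_t-Q^*)/\sqrt{\alpha_t}$ converges weakly to $N(0,\Sigma)$, where
$$A\Sigma+\Sigma A^\top+\Lambda W=0. \tag{2}$$
Rescaling $\lambda$ does not change $\Sigma$, so we do not normalize allocations.

For $a\ne a^*(s)$, let $\tilde\sigma_\lambda^2(s,a)$ be the variance under $N(0,\Sigma)$ of the difference between coordinates $(s,a^*(s))$ and $(s,a)$. The inverse signal-to-noise ratio is
$$J(\lambda)=\max_s\max_{a\ne a^*(s)}\frac{\tilde\sigma^2_\lambda(s,a)}{(V^*(s)-Q^*(s,a))^2}.$$
The index ISNR-REG of Shi et al. is the logarithm of $J(\lambda)\kappa(\lambda)^\xi$.

### 2.1 Two representations of the asymptotic variance

With $\theta_{uv}=\lambda_u/(\lambda_u+\lambda_v)$, equation (2) reads
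$$\Sigma_{uv}=\gamma\theta_{uv}(K\Sigma)_{uv}+\gamma(1-\theta_{uv})(\Sigma K^\top)_{uv}+\tfrac12w_u\mathbf 1\{u=v\}. \tag{3}$$

For the second representation, let $x_u(\omega)$ be row $u$ of $(i\omega I-A)^{-1}(\Lambda W)^{1/2}$. We call it the *response* of $u$. Its coordinate $v$ carries the noise that originates at $v$. With $e_u$ the unit row vector and $(Kx)_u=\sum_vK_{uv}x_v$, the responses are the unique solution of
$$(1+i\omega/\lambda_u)\,x_u=\gamma(Kx)_u+\sqrt{w_u/\lambda_u}\;e_u. \tag{4}$$
Write $|\cdot|$ for the Euclidean norm and $\|x_u\|^2=\int_{\mathbb R}|x_u(\omega)|^2\,d\omega/2\pi$. Since $\Sigma=\int_0^\infty e^{tA}\Lambda We^{tA^\top}dt$, Plancherel's theorem gives
$$\Sigma_{uu}=\|x_u\|^2,\qquad\tilde\sigma_\lambda(s,a)=\|x_{(s,a^*(s))}-x_{(s,a)}\|.$$
In particular, $\tilde\sigma_\lambda(s,a)$ is nondecreasing in each $w_v$.

**Lemma 1** For every allocation, $0\le\Sigma_{uv}\le H\bar w/2$ and $\bar w/(2\nu)\le\tilde\sigma_\lambda^2(s,a)\le H\bar w$. Hence $J(\lambda)\le2\nu HJ(\lambda')$ for any two allocations.

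*Proof.* The right side of (3) is a $\gamma$-contraction in the entrywise maximum norm, and it preserves the set of matrices with entries in $[0,H\bar w/2]$. This proves the bounds on $\Sigma$ and the upper bound on $\tilde\sigma^2_\lambda$.

If $v=(s,a)$ is suboptimal, column $v$ of $K$ is zero. By (4), coordinate $v$ of $x_u$ then vanishes for $u\ne v$, while coordinate $v$ of $x_v$ has squared norm $w_v/2\ge\bar w/(2\nu)$. □

### 2.2 A horizon-free bound on the error process

The variance of a Q-value can grow linearly in $H$. The next lemma confines this growth to low frequencies. It requires neither reversibility nor a mixing bound.

**Lemma 2** For every allocation, every pair $u$ and every $\Omega>0$,
$$\int_{\mathbb R}\min\{1,\omega^2/\Omega^2\}\,|x_u(\omega)|^2\,\frac{d\omega}{2\pi}\le\frac{\max_v\lambda_vw_v}{\Omega}.$$

*Proof.* Let $\Gamma$ solve $A\Gamma+\Gamma A^\top+I=0$, and put $M=-A\Gamma$. We first show that every entry of $M$ lies in $[-1/2,1/2]$.

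Since $M+M^\top=I$, the diagonal entries equal $1/2$. Multiplying the equation for $\Gamma$ on the left by $-A$ gives $AM+MA^\top=A$. For $u\ne v$, this says
$$(|A_{uu}|+|A_{vv}|)M_{uv}=\sum_{j\ne u,v}(A_{uj}M_{jv}+A_{vj}M_{uj})+\tfrac12(A_{vu}-A_{uv}).$$
Suppose that $m=\max_{u\ne v}|M_{uv}|$ exceeds $1/2$, and take a maximizing pair. The off-diagonal entries of $A$ are nonnegative, so the right side has modulus at most $m(\sum_{j\ne u}A_{uj}+\sum_{j\ne v}A_{vj})$. The row sums of $A$ are strictly negative, so this is less than $m(|A_{uu}|+|A_{vv}|)$, a contradiction.

Now let $\phi_u(\omega)$ be row $u$ of $(i\omega I-A)^{-1}$. The matrices $e^{\tau A}$ are substochastic. By Plancherel's theorem, for $t\ge0$,
$$\int(1-\cos\omega t)|\phi_u|^2\frac{d\omega}{2\pi}=\Gamma_{uu}-(e^{tA}\Gamma)_{uu}=\int_0^t(e^{\tau A}M)_{uu}\,d\tau\le\frac t2.$$
Integrating against $\Omega e^{-\Omega t}dt$ yields
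$$\int\frac{\omega^2}{\omega^2+\Omega^2}|\phi_u|^2\frac{d\omega}{2\pi}\le\frac1{2\Omega}.$$
Finally, $\min\{1,\omega^2/\Omega^2\}\le2\omega^2/(\omega^2+\Omega^2)$ and $|x_u|^2\le|\phi_u|^2\max_v\lambda_vw_v$. □

The proof shows that each coordinate of the stationary process $dX=AX\,dt+(\Lambda W)^{1/2}dB$ satisfies $\operatorname{Var}(X_u(t)-X_u(0))\le t\max_v\lambda_vw_v$. In this sense, propagated errors never move faster than the strongest single noise input.

## 3 EXPLORATION POLICIES

Below, $c,c_0,c_1$ denote positive universal constants, and $c$ may change between occurrences. For $\delta>0$ and $\kappa\ge1$, define
$$\Phi(\delta,\kappa)=\min\{H,\ \kappa\delta H,\ \delta^2H^2,\ \kappa\delta^2H^{3/2}\}
=\begin{cases}\delta^2H^{3/2}\min\{\kappa,\sqrt H\},&\delta\le H^{-1/2},\\ H\min\{1,\kappa\delta\},&\delta\ge H^{-1/2}.\end{cases}$$

### 3.1 The largest gain from changing an allocation

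We measure the distance between two allocations by the imbalance of their coordinatewise ratio.

**Theorem 1** If $\kappa(\lambda)\le\kappa$ and $\kappa(\lambda/\lambda')\le1+\delta$, then
$$\frac{J(\lambda)}{J(\lambda')}\le\Big(1+6\sqrt{\nu\Phi(\delta,\kappa)}\Big)^2 .$$

*Proof.* Rescale so that $1\le\lambda_u\le\kappa$ and $\lambda'_u\le\lambda_u\le(1+\delta)\lambda'_u$ for all $u$. Let $x$ be the responses for $\lambda$. Let $x'$ be the responses for $\lambda'$ with the reduced variances $w_u\lambda'_u/\lambda_u$. The last term of (4) is then the same in both systems, so $y=x'-x$ satisfies
$$(1+i\omega/\lambda_u')\,y_u=\gamma(Ky)_u-i\omega\,(1/\lambda'_u-1/\lambda_u)\,x_u .$$
Here $0\le1/\lambda'_u-1/\lambda_u\le\delta/\lambda_u\le\delta\min\{1,1/\lambda'_u\}$. The triangle inequality and the Cauchy–Schwarz inequality give, respectively,
$$|y_u|\le\gamma|(Ky)_u|+\delta|\omega||x_u|,\qquad |y_u|^2\le\gamma^2|(Ky)_u|^2+\delta^2|x_u|^2. \tag{5}$$

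For a set $B$ of frequencies, write $[y]_B=\max_u\|y_u\mathbf 1_B\|$. Since $K$ is stochastic, $[Ky]_B\le[y]_B$. From (5) and the definition of $y$, we obtain
$$[y]_B\le\delta H[\omega x]_B,\qquad[y]_B^2\le\delta^2H[x]_B^2,\qquad[y]_B\le[x]_B+[x']_B. \tag{6}$$
The last two bounds with $B=\mathbb R$, together with $\Sigma_{uu}\le H\bar w/2$, give
$$[y]_{\mathbb R}^2\le\tfrac12H\bar w\min\{\delta^2H,4\}.$$

Alternatively, use the first bound in (6) on $\{|\omega|\le\Omega\}$ and the other two on its complement. Lemma 2 applies to both $x$ and $x'$, with numerator at most $\kappa\bar w$. Thus
$$[y]_{\mathbb R}^2\le\kappa\bar w\min_{\Omega>0}\Big(\delta^2H^2\Omega+\frac{\min\{\delta^2H,4\}}\Omega\Big)=2\kappa\bar w\,\delta H\min\{\delta\sqrt H,2\}.$$
The two estimates together imply $[y]_{\mathbb R}^2\le4\bar w\Phi(\delta,\kappa)$.

Restoring the original variances in $x'$ can only increase the variance of a difference. Therefore
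$$\tilde\sigma_\lambda(s,a)\le\tilde\sigma_{\lambda'}(s,a)+4\sqrt{\bar w\Phi}\le\big(1+4\sqrt{2\nu\Phi}\big)\,\tilde\sigma_{\lambda'}(s,a),$$
where the last step uses Lemma 1. Divide by the action gaps and maximize. □

The bound has the right order in all four parameters, even when both allocations must satisfy (1).

**Theorem 2** For every $H\ge16$, $\nu\ge1$, $\kappa\ge1$ and $\delta>0$, there is a two-action MDP with $O(H^2)$ states and all TD variances in $\{1,\nu\}$ that has feasible allocations $\lambda,\lambda'$ with $\kappa(\lambda)\le\kappa$, $\kappa(\lambda/\lambda')\le1+\delta$ and
$$\frac{J(\lambda)}{J(\lambda')}\ge\Big(1+c_0\sqrt{\nu\Phi(\delta,\kappa)}\Big)^2 .$$
Moreover, $J(\lambda')$ is at most 14 times the infimum of $J$ over all allocations.

The proof is in Section 4.1. Taking $\kappa=\nu=1$ in the two theorems gives the table in the introduction.

Taking $\kappa\ge\sqrt H$ shows how accurately a computed allocation must be implemented. A relative error of order $1/(\sqrt\nu H)$ always costs at most a constant factor, and no larger order does. A relative error of $H^{-1/2}$ can cost a nearly optimal allocation a factor $c\nu H$, the largest order that Lemma 1 allows.

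### 3.2 The weight of the regularizer

When $\bar\lambda$ is feasible, it is the output of the regularizer-only variant in the ablation study of Shi et al. The largest advantage of their full method over this variant, measured by their own index, is
$$G_\xi=\sup\frac{J(\bar\lambda)}{J(\lambda)\kappa(\lambda)^\xi}.$$
The supremum is over feasible $\lambda$ and over MDPs with the given $H$ and $\nu$ in which $\bar\lambda$ is feasible.

**Corollary 1** For $H\ge16$ and $\xi>0$,
$$G_\xi=\Theta\big(1+\nu\min\{H,\ H/\xi,\ H^{3/2}/\xi^2\}\big),$$
with universal constants. Furthermore, $G_\xi=1$ if $\xi\ge12\sqrt\nu H^{3/4}$, and $G_\xi>1$ if $\xi\le c_0\sqrt\nu H^{3/4}$.

*Proof.* For the lower estimate, use $G_\xi\ge1$ and Theorem 2 with $\kappa=1$ and $\delta=1/\xi$, noting that $(1+1/\xi)^\xi\le e$.

For $\xi<2$, the upper estimate follows from Lemma 1. For $\xi\ge2$ and $\kappa(\lambda)=1+\delta$, we have
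$$\sqrt{\Phi(\delta,1)}\le\max\{1,\xi\delta\}\sqrt{\Phi(1/\xi,1)},\qquad(1+\delta)^{\xi/2}\ge\tfrac12\max\{1,\xi\delta\}.$$
Theorem 1 then gives $G_\xi\le(1+12\sqrt{\nu\Phi(1/\xi,1)})^2$.

Put $\beta=\sqrt\nu H^{3/4}$. By Theorem 1 and Bernoulli's inequality,
$$J(\bar\lambda)/J(\lambda)\le(1+6\beta\delta)^2\le(1+\delta)^{12\beta}.$$
Hence $G_\xi=1$ for $\xi\ge12\beta$. If $\xi\le c_0\beta$, Theorem 2 gives $G_\xi\ge(1+c_0\beta\delta)^2(1+\delta)^{-\xi}>1$ for small $\delta$. □

The passage from a Lipschitz bound to an exact penalty is standard (Clarke 1983). What is new here is the order of the threshold.

We next ask how small the weight must be to retain the available gain. For $\xi>0$, let $\lambda_\xi$ be any feasible minimizer of $J\kappa^\xi$. One exists because $J$ is continuous and bounded away from zero, and normalized allocations with a given bound on imbalance form a compact set. Let $J^*$ be the infimum of $J$ over feasible allocations.

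**Theorem 3** Consider MDPs with deterministic transitions.

(i) Every such MDP satisfies $J(\lambda_\xi)\le2(4\nu H^2D)^{\xi D}J^*$.

(ii) For every $\gamma$, $\nu$ and $D\in\{12,18,24,\dots\}$, there is one in which $\bar\lambda$ is feasible, $J(\bar\lambda)=(1+\gamma^2\nu/2)J^*$, and $J(\lambda_\xi)\ge J(\bar\lambda)/4$ for all $\xi\ge24/D$.

*Proof of (i).* Set $R=4\nu H^2D$. A feasible $\lambda$ is a circulation on a directed graph with $D$ edges, so it is a positive combination of at most $D$ simple cycles. Sort the coefficients, and cut the list into blocks wherever a consecutive ratio exceeds $R$. Rescale the blocks so that each of these ratios becomes $R$. The result is a feasible $\lambda'$ with $\kappa(\lambda')\le DR^{D-1}\le R^D$.

The *leading block* of a pair is the highest block containing a cycle through it. Both before and after rescaling, lower blocks contribute to that pair at most $D/R$ times what its leading block does. If $u$ and $v$ have the same leading block, $\log(\lambda_u/\lambda_v)$ therefore changes by at most $2D/R$. If $u$ has the higher leading block, then $\lambda_v/\lambda_u\le D/R$ both before and after. In either case, $\theta_{uv}$ changes by at most $D/R$.

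By the contraction (3) and Lemma 1, each entry of $\Sigma$ changes by at most $H^2\bar wD/(2R)$. Each $\tilde\sigma^2$ thus changes by at most $2H^2\bar wD/R=\bar w/(2\nu)$, and so $J(\lambda')\le2J(\lambda)$. It follows that
$$J(\lambda_\xi)\le J(\lambda')\kappa(\lambda')^\xi\le2R^{\xi D}J(\lambda).$$
Take the infimum over $\lambda$. □

Part (ii) is proved in Section 4.2. For fixed $H$ and $D$, the weight $\varepsilon/D$ loses at most a factor $O(\nu^\varepsilon)$, whereas the weight $24/D$ can lose a factor of order $\nu$. For deterministic transitions, this supports the scaling that Shi et al. found empirically.

## 4 SYNTHETIC EXAMPLES

Both examples have actions $\{0,1\}$, with designated *decision states* and *sources*. Action 0 has mean reward zero. Action 1 has mean reward $-1$ at decision states and $-2\nu H$ elsewhere. The reward noise is a fair random sign, multiplied by $\sqrt\nu$ for action 0 at a source.

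Thus $V^*=0$, $a^*=0$, the TD variances are the reward variances, and Assumptions 2 and 3 hold. By Lemma 1, a decision state contributes at least $1/2$ to the maximum defining $J$, and any other state contributes at most $1/4$. Hence $J$ is the largest $\tilde\sigma^2$ at a decision state. We abbreviate $x_{(s,0)}$ to $x_s$.

### 4.1 Two-Channel Problem

In this example, two actions see the error at one source through two long channels. The error cancels in their comparison when the channels delay it equally.

The following heuristic explains the exponent $3/4$. A channel of $H$ stages passes frequencies up to $H^{-1/2}$, at which scale the source has amplitude $\sqrt\nu H^{1/4}$. Changing the channel's speed by a fraction $\delta$ shifts the phase there by $\delta\sqrt H$.

*Proof of Theorem 2.*

**The MDP.** We use parameters $r\in(0,1]$ and $\ell\in[1,\kappa]$, to be chosen at the end. Put
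$$L=\lfloor H\rfloor,\qquad q=\frac r{\gamma(1+r)},\qquad g=1-\frac{1+r}H,\qquad p=(g/\gamma)^L .$$
Then $q,p\in(0,1)$ and $\gamma^2g^{2L}\ge c$.

The states are a decision state $s_0$, a junction $m$, a source $z$, a pool of $\lceil H\rceil$ states, and two channels labeled 0 and 1. Each channel has $L$ layers. Their sizes are $n_1=1$ and $n_{j+1}=2n_j$ if $n_j<L$, with $n_{j+1}=n_j$ otherwise. Thus $\sum_j1/n_j\le3$, and there are $O(H^2)$ states. The transitions are as follows.

- In channel 0, action 0 maps layer $j+1$ onto layer $j$, with the same number of preimages for each state. It maps layer 1 to $m$.
- In channel 1, action 0 does the same with probability $1-q$ and stays put otherwise.
- Action 0 sends both $m$ and $z$ to $z$. It sends a pool state to a uniform pool state.
- At $s_0$, action 1 leads to a uniform state in layer $L$ of channel 1. Action 0 leads to a uniform state in layer $L$ of channel 0 with probability $p$, and to a uniform pool state otherwise.
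- At every state other than $s_0$, action 1 is a *restart*, whose distribution is specified next.

**The allocations.** Let $\lambda$ equal 1 on every pair, except that $\lambda(z,0)=\ell$. Let $I(s)$ be the flow into $s$ from non-restart pairs, and set $d(s)=\lambda(s,0)+\lambda(s,1)-I(s)$. The list above gives $I(z)=\ell+1$ and $I(s)\le2$ elsewhere, so $d\ge0$. Also, $\sum_sd(s)$ equals the total allocation to restarts.

We take the restart distribution proportional to $d$, which makes $\lambda$ feasible. Assumption 1 holds because $d(s_0)>0$, every state is reachable from $s_0$, and $z$ has a self-loop.

For $1\le b\le\min\{1+r,4/3\}$, define $\lambda^b$ by raising the allocation of action 0 throughout channel 1 to $b$. This changes the net inflow only in channel 1 and at $m$. Each change has size at most $b-1$, and the changes sum to zero. Add each change to the restart allocation of the same state. The total restart flow is unchanged, so $\lambda^b$ is feasible, and
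$$\kappa(\lambda/\lambda^b)\le b/(2-b)\le1+3(b-1). \tag{7}$$

**The variance.** Under $\lambda^b$, let $\bar x_j$ and $\bar e_j$ be the averages of $x_s$ and $e_{(s,0)}$ over layer $j$ of channel 1. Since $1-\gamma q=1/(1+r)$, equation (4) gives
$$\Big(1+i\omega\frac{1+r}b\Big)\bar x_j=g\,\bar x_{j-1}+\frac{1+r}{\sqrt b}\,\bar e_j,\qquad\bar x_0=x_m. \tag{8}$$
Channel 0 obeys the same equation with $(r,b,g)$ replaced by $(0,1,\gamma)$. Apply (4) at $s_0$, use $p\gamma^L=g^L$, and separate the coordinates $(m,0)$ and $(z,0)$ from the others. This yields
$$J(\lambda^b)=N(b)+\gamma^2g^{2L}\,f\Big(\frac{1+r}b-1\Big), \tag{9}$$
where $N(b)$ is the contribution of the other coordinates and
$$f(\tau)=\int\Big|(1+i\omega)^{-L}-(1+i(1+\tau)\omega)^{-L}\Big|^2\,\frac{|x_m(\omega)|^2}{1+\omega^2}\,\frac{d\omega}{2\pi}.$$
The function $f$ depends only on $H$, $\nu$ and $\ell$, and $f(0)=0$.

We claim that $N(b)\le N(1)\le6$. The two pairs at $s_0$ contribute 1 in total. By (8), layer $j$ contributes at most $1/(2n_j)$ in channel 0 and at most $(1+r)/(2n_j)$ in channel 1. The average response of the pool has squared norm $H/(2\lceil H\rceil)\le1/2$. These bounds sum to at most 6.

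Only the contribution of channel 1 depends on $b$. By (8), the coordinates of $\bar x_L$ belonging to that channel have the form $b^{-1/2}\chi(\omega/b)$, with $\chi$ independent of $b$. Their contribution is
$$\gamma^2\int\frac{|\chi(\omega)|^2}{1+b^2\omega^2}\frac{d\omega}{2\pi},$$
which is nonincreasing in $b$. This proves the claim.

**The cost of a mismatch.** For $\tau\in(0,1]$, put $\Omega=\min\{H^{-1/2},1/(\tau H)\}$. We show that
$$f(\tau)\ge c_1\nu\,\Phi(\tau,\kappa)\qquad\text{when }\ell=\min\{\kappa,H\Omega\}, \tag{10}$$
where we may take $c_1\le1$. This value of $\ell$ lies in $[1,\kappa]$.

Let $\omega\in[\Omega/2,\Omega]$. Both powers in the definition of $f$ have modulus at least $(1+4/H)^{-H/2}\ge e^{-2}$. Their arguments differ by
$$L\big(\arctan((1+\tau)\omega)-\arctan\omega\big)\in\big[\tfrac38\tau H\Omega,\ \tau H\Omega\big]\subset(0,1].$$
Their difference therefore has modulus at least $c\tau H\Omega$. Moreover, (4) and $\ell/H\le\Omega$ give
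$$|x_m(\omega)|^2\ge\frac{\gamma^2}{1+\omega^2}\cdot\frac{\nu\ell}{\omega^2+\ell^2/H^2}\ge\frac{c\nu\ell}{\Omega^2}.$$
Integrating over $[\Omega/2,\Omega]$ yields $f(\tau)\ge c\nu\ell\tau^2H^2\Omega=c\nu\Phi(\tau,\kappa)$, which is (10).

**The parameters.** Let $\varepsilon=\min\{\delta,1\}/3$ and $\psi=\nu\Phi(\varepsilon,\kappa)$, so that $\psi\ge\nu\Phi(\delta,\kappa)/9$. We will choose $r\ge\varepsilon$ and set $\lambda'=\lambda^b$ with $b=(1+r)/(1+r-\varepsilon)\le1+\varepsilon$. By (7), $\kappa(\lambda/\lambda')\le1+\delta$. By (9),
$$J(\lambda')\le6+f(r-\varepsilon),\qquad J(\lambda)-J(\lambda')\ge \gamma^2g^{2L}\big(f(r)-f(r-\varepsilon)\big).$$

If $\psi\ge1$, take $r=\varepsilon$ and the value of $\ell$ in (10) for $\tau=\varepsilon$. Then $J(\lambda')\le6$ and $J(\lambda)-J(\lambda')\ge c\psi$.

If $\psi<1$, then $\varepsilon<H^{-1/2}$ and $\psi\ge\varepsilon^2H^{3/2}$. Take $\ell=\min\{\kappa,\sqrt H\}$ and $n=\lceil\psi^{-1/2}\rceil\le2\psi^{-1/2}$. Since $n\varepsilon\le2H^{-3/4}\le H^{-1/2}$, (10) gives $f(n\varepsilon)\ge c_1n^2\psi\ge c_1$. Follow the sequence $f(0),f(\varepsilon),f(2\varepsilon),\dots$ until it first reaches $c_1$. Some $j\le n$ must satisfy
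$$f((j-1)\varepsilon)<c_1,\qquad f(j\varepsilon)-f((j-1)\varepsilon)\ge c_1/n.$$
With $r=j\varepsilon$, we obtain $J(\lambda')\le7$ and $J(\lambda)-J(\lambda')\ge c\sqrt\psi$.

In both cases $J(\lambda)/J(\lambda')\ge1+c\max\{\psi,\sqrt\psi\}$, which implies the stated bound. Finally, $J(\lambda')\le7$, while every allocation has $J\ge1/2$. □

The same example separates the actual selection probabilities.

**Corollary 2** For each $\eta\in(0,1/2)$, there is a $C\ge2$ with the following property. For every $H\ge C^4$, there are a two-channel problem with $\nu=\ell=1$, a number $h>0$, and a stationary policy $\pi'$ with imbalance at most $1+CH^{-3/4}$. Set the action gap at $s_0$ to $h\sqrt{\alpha_T}$, and fix any initial table. As $T\to\infty$, the probability that $Q_T$ selects every optimal action has a limit of at least $1-\eta$ under $\pi'$, and of at most $1/2+\eta$ under uniformly random actions.

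*Proof.* Apply Theorem 2 with $\kappa=\nu=1$ and $\delta=CH^{-3/4}\le H^{-1/2}$. Then $J(\bar\lambda)/J(\lambda')\ge(1+c_0C)^2$, where $J$ refers to the problem with gap 1. Let $\pi'$ be the policy of $\lambda'$.

Fix either policy. Let $Q^\Delta_t$ be the run with gap $\Delta\in[0,1]$ at $s_0$, with all runs sharing the same trajectory and noise. The update is monotone, so $Q^1_t\le Q^\Delta_t\le Q^0_t$. At each pair, the step sizes almost surely have infinite sum and finite sum of squares. The two extreme runs therefore converge almost surely to their optimal Q-values (Tsitsiklis 1994). With probability tending to one, all runs are uniformly bounded and choose action 0 greedily at every $s\ne s_0$ throughout $[T/2,T]$.

No non-restart pair leads to $s_0$. On this event, the restriction of
$$E_t=Q^\Delta_t-Q_t^1-(1-\Delta)e_{(s_0,1)}$$
to non-restart pairs thus follows the update $E(u)\leftarrow(1-\alpha_t)E(u)+\alpha_t\gamma E(s_{t+1},0)$. Its maximum norm never increases. It shrinks by a factor $1-\alpha_T/H$ over any block of steps that visits all pairs.

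Divide $[T/2,T]$ into blocks of length $\lceil\log^2T\rceil$. The cover time of a finite irreducible chain has an exponential tail, so all complete blocks visit all pairs with probability tending to one. Since $\rho<1$, the restriction of $E_T$ is $o_P(\sqrt{\alpha_T})$, uniformly in $\Delta$.

Take $\Delta=h\sqrt{\alpha_T}$ and apply the CLT to $Q^1_T$. The selection probability tends to $\mathbb P(Z\le h/\sqrt J)$, where $Z$ is standard normal. With $h=(J(\bar\lambda)J(\lambda'))^{1/4}$, the argument $h/\sqrt J$ is at least $(1+c_0C)^{1/2}$ under $\pi'$ and at most $(1+c_0C)^{-1/2}$ under uniform actions. It remains to choose $C$ large. □

### 4.2 Ladder Problem

In the second example, variance can be reduced substantially only if the visit frequencies grow geometrically along the state space.

*Proof of Theorem 3(ii).* Write $D=6n$. For $1\le j\le n$, take a state $s_j$ and two sources $z_j^0,z_j^1$. The decision states are $s_1,\dots,s_{n-1}$. The transitions are as follows.

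- At $s_j$, action $a$ leads to $z_j^a$.
- At $z_j^a$, action 0 leads to $s_{j+1}$, or stays put if $j=n$.
- At $z_j^a$, action 1 leads to $z_{j-1}^a$, or to $s_1$ if $j=1$.

The graph is strongly connected and has a self-loop, so Assumption 1 holds. For $j<n$, keep only the noise originating at $s_j$, $z_j^0$ and $z_j^1$. Equation (4) gives
$$\tilde\sigma^2_\lambda(s_j,1)\ge1+\frac{\gamma^2\nu}2\sum_{a=0}^1\frac{\lambda(s_j,a)}{\lambda(s_j,a)+\lambda(z_j^a,0)}. \tag{11}$$
Equality holds if the allocation is symmetric in $a$, because the response of $s_{j+1}$ then cancels.

For $R\ge1$, the allocation with $\lambda(s_j,a)=\lambda(z_j^a,1)=R^j$ and $\lambda(z_j^a,0)=R^{j+1}$ satisfies (1). It has $J=1+\gamma^2\nu/(1+R)$. Taking $R=1$ and $R\to\infty$ shows that $\bar\lambda$ is feasible, $J(\bar\lambda)=1+\gamma^2\nu/2$ and $J^*=1$.

For any feasible $\lambda$, put $\mu_j=\sum_a\lambda(s_j,a)$ and $y=\kappa(\lambda)^{1/(n-1)}$. Some $j<n$ has $\mu_{j+1}\le y\mu_j$. Constraint (1) gives $\mu_{j+1}=\sum_a\lambda(z_j^a,0)$. For this $j$, the sum in (11) is therefore at least $\mu_j/(\mu_j+\mu_{j+1})\ge1/(2y)$. Hence $J(\lambda)\ge J(\bar\lambda)/(2y)$.

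If $\xi\ge24/D$, then $\xi\ge2/(n-1)$, so the minimizer satisfies $J(\lambda_\xi)y^2\le J(\bar\lambda)$. The two inequalities force $y\le2$, and consequently $J(\lambda_\xi)\ge J(\bar\lambda)/4$. □

## 5 CONCLUSION

For stationary policies and step-size exponents $1/2<\rho<1$, we determined the largest improvement in the signal-to-noise ratio of Q-learning that a given change of visit frequencies can produce, up to universal constants. The gain never exceeds $2\nu H$. On some problems the regularized design of Shi et al. attains this order at $\xi=1$, while small errors in the frequencies can remove it. When uniform sampling is feasible, the regularizer is guaranteed to select it only from weights of order $\sqrt\nu H^{3/4}$ onward.

We have not optimized the constants, and the matching examples have $O(H^2)$ states. The sharp bound for smaller state spaces and the case $\rho=1$ are not settled here.

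## REFERENCES

Aldous, D., and L. Shepp. 1987. "The Least Variable Phase Type Distribution Is Erlang". *Stochastic Models* 3(3):467–473.

Borkar, V., S. Chen, A. Devraj, I. Kontoyiannis, and S. Meyn. 2024. "The ODE Method for Asymptotic Statistics in Stochastic Approximation and Reinforcement Learning". *arXiv:2110.14427*.

Clarke, F. H. 1983. *Optimization and Nonsmooth Analysis*. New York: Wiley.

Devraj, A. M., and S. P. Meyn. 2017. "Fastest Convergence for Q-learning". *arXiv:1707.03770*.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*.

Hammersley, J. M. 1967. "Harnesses". In *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 3, 89–117.

Hu, M., J.-Q. Hu, and E. Zhou. 2026. "Optimal Data Acquisition for Reinforcement Learning: A Large Deviations Perspective". *arXiv:2605.28675*.

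Li, G., C. Cai, Y. Chen, Y. Wei, and Y. Chi. 2024. "Is Q-Learning Minimax Optimal? A Tight Sample Complexity Analysis". *Operations Research* 72(1):222–236.

Liu, X. 2026. "Sharp Gaussian Approximation for Q-Learning". *arXiv:2611.19850*.

Peng, Yang. 2026. "Hitting-Time Bounds for Asynchronous Q-Learning". *arXiv:2610.13901*.

Rubtsov, A., S. Samsonov, V. Ulyanov, and A. Naumov. 2026. "Gaussian Approximation for Asynchronous Q-learning". *arXiv:2604.07323*.

Shi, X., J. Dong, and Y. Peng. 2025. "Sample Efficient Exploration Policy for Asynchronous Q-Learning". In *Proceedings of the 2025 Winter Simulation Conference*.

Tsitsiklis, J. N. 1994. "Asynchronous Stochastic Approximation and Q-Learning". *Machine Learning* 16:185–202.

Zhu, Y., J. Dong, and H. Lam. 2023. "Uncertainty Quantification and Exploration for Reinforcement Learning". *Operations Research*. https://doi.org/10.1287/opre.2023.2436.
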